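\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\E}{{\rm E}}
\newcommand{\Pb}{{\rm P}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\kb}{\mathbf{k}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\thetab}{\boldsymbol{\theta}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Finite-sample validity of the high-dimensional\\ Watson test for spherical location}
\author{Claude}
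\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Watson statistic $W_n$ is the standard tool for testing the location of a rotationally symmetric distribution on the unit sphere of $\mathbb R^p$. Ley, Paindaveine and Verdebout proved that, under a moment condition, its standardized version is asymptotically normal under the null as $n$ and $p$ diverge, so that the test has the right level in the limit. We show that the level is controlled without any limit and without any moment condition. For $p\geq 22$, every sample size and every null distribution, $\Pb[W_n>t]\leq \Pb[\chi^2_{p-1}>t]$ for all $t\geq p+11$. In particular, the chi-square Watson test is valid in finite samples at all levels $\alpha\leq 0.05$ as soon as $p\geq 24$. For all sufficiently large $p$, we find the exact range of this inequality, which is $t\geq p+1$. We also replace the moment condition in the limit theorem by a necessary and sufficient one. Finally, for multinormal data with a covariance spike of size $\lambda$, we show that the normal limit holds if and only if $\lambda=o(n^2p)$, whereas the level is controlled for every $\lambda$.
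\end{abstract}

\section{Introduction}

In text mining, gene expression studies and shape analysis, observations are often normalized to lie on the unit sphere $\mathcal S^{p-1}$ of $\mathbb R^p$, and the dimension $p$ can far exceed the sample size $n$; see \cite{Ban05,Dry05}. A basic question for such data is whether the location $\thetab$ of a rotationally symmetric distribution equals a given $\thetab_0$. The usual answer is the test of Watson \cite{Wat83}, whose chi-square critical value comes from asymptotics with $p$ fixed.

Ley, Paindaveine and Verdebout \cite{LPV} showed that this test survives in high dimensions. Their main theorem states that the standardized Watson statistic is asymptotically standard normal under the null when $p\to\infty$ at any rate with $n$, provided that a kurtosis-type ratio is $o(n)$. Subsequent work has treated sign tests \cite{PV16}, weak signals \cite{PV17}, high concentration \cite{PV20b}, and local powers and optimality in high dimensions \cite{PV20a}. All these results are asymptotic. They do not bound the size of the test for a given $n$, and they do not cover the very small levels used in multiple testing.

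The non-asymptotic bounds that are available come from the study of weighted sums of uniform vectors on spheres. Nayar and Tkocz \cite{NT18}, proving a conjecture of Oleszkiewicz, showed that the tail of the norm of such a sum is at most $397$ times its Gaussian counterpart. Pinelis \cite{Pin16} lowered the factor to $2e^3/9=4.46\ldots$, which is, as far as we know, the best published value. It bounds the size of the nominal $5\%$ Watson test by about $22\%$. Validity requires the factor to be \emph{one}, and this can hold only beyond some threshold. There are signs that such a threshold exists: for equal weights and fixed dimension, the $1/n$ correction to the chi-square approximation found by Jupp \cite{Jup01} changes sign at the number of degrees of freedom plus two. For the related case of sums of uniform variables on an interval, an inequality with factor one is conjectured in \cite[Remark~5]{HTW23}.

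The aim of this paper is to prove an inequality with factor one for the Watson statistic. We show that its null tail lies below the chi-square tail from a bounded distance to the right of the mean onwards, whatever $n$, $p\geq3$ and the null distribution may be. As the chi-square standard deviation is of order $\sqrt p$, this covers, in high dimensions, every level up to almost $1/2$. For $p\geq22$ we give the explicit threshold $p+11$, and for large $p$ we show that the smallest valid threshold is exactly $p+1$. The main step is an integration by parts along a gradient field on a product of spheres, which, after three iterations, yields an integrand that is nonnegative at every point. We complement this with a necessary and sufficient condition for asymptotic normality, which contains the theorem of \cite{LPV}.

The paper is organized as follows. Section~\ref{prelim} describes the model and recalls the result of \cite{LPV}. Section~\ref{mainsec} states our two theorems and derives them from three lemmas. Section~\ref{spike} deals with spiked covariance matrices. Section~\ref{exact} gives an exact computation in low dimension and lists what remains open. The lemmas are proved in the Appendix.

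\section{Rotational symmetry and the Watson statistic}\label{prelim}

A random vector $\Xb$ on $\mathcal S^{p-1}$ is rotationally symmetric about $\thetab_0$ if its law is invariant under all orthogonal transformations fixing $\thetab_0$. Throughout, the \emph{null hypothesis} is that $\Xb_1,\ldots,\Xb_n$ are independent and that each is rotationally symmetric about $\thetab_0$. They need not share a distribution. We assume that $p\geq3$ and write
\[
d:=p-1,\qquad \nu:=d/2 .
\]
The $\chi^2_d$ distribution function and density are denoted by $\Psi_d$ and $\psi_d$, and the standard normal distribution function by $\Phi$. With $\bar\Xb$ the sample mean and $u_i:=\{1-(\Xb_i'\thetab_0)^2\}^{1/2}$, the Watson statistic and its standardized version are
\[
W_n:=\frac{n d\,\bar\Xb'(\mathbf I_p-\thetab_0\thetab_0')\bar\Xb}{\frac1n\sum_{i=1}^nu_i^2},
\qquad
\tilde W_n:=\frac{W_n-d}{\sqrt{2d}} .
\]
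The Watson test at nominal level $\alpha$ rejects when $W_n>\Psi_d^{-1}(1-\alpha)$.

Identify $\thetab_0^\perp$ with $\mathbb R^d$. Under the null, the projection of $\Xb_i$ on this space can be written as $u_i\Sb_i$, where the $\Sb_i$ are independent, uniform on $\mathcal S^{d-1}$, and independent of the $u_i$. Hence
\begin{equation}\label{rep}
W_n=dV,\qquad V:=\|\Rb\|^2,\qquad \Rb:=\sum_{i=1}^na_i\Sb_i,\qquad a_i:=\frac{u_i}{(\sum_ju_j^2)^{1/2}} .
\end{equation}
We put $s_2:=\sum_ia_i^4$ and $s_3:=\sum_ia_i^6$. Since $\sum_ia_i^2=1$, the Cauchy--Schwarz inequality gives $s_2^2\leq s_3$. If all the $u_i$ vanish, we set $W_n:=0$ and $s_2:=1$.

For triangular arrays we add an index $n$ to these quantities. Theorem~3.1 of \cite{LPV} states that $\tilde W_n$ is asymptotically standard normal under the null if $p_n\to\infty$, the observations in each row are identically distributed, and
\begin{equation}\label{LPVcond}
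\E[u_{n1}^2]>0,\qquad \E[u_{n1}^4]/(\E[u_{n1}^2])^2=o(n).
\end{equation}

\section{A finite-sample Watson test}\label{mainsec}

Our main result concerns the inequality
\begin{equation}\label{dom}
\Pb[W_n>t]\leq 1-\Psi_{p-1}(t).
\end{equation}

\begin{theorem}\label{main}
There are absolute constants $c_0$ and $p_0$ such that, under the null, \eqref{dom} holds for every $n\geq1$ in each of the following cases:
\begin{itemize}
\item[(i)] $p\geq22$ and $t\geq p+11$;
\item[(ii)] $p\geq3$ and $t\geq p+c_0$;
\item[(iii)] $p\geq p_0$ and $t\geq p+1$.
\end{itemize}
The range in (iii) is exact: if $p\geq p_0$ and $0<t<p+1$, then \eqref{dom} fails for all large $n$ when the observations are uniform on $\mathcal S^{p-1}\cap\thetab_0^\perp$.
\end{theorem}

Nothing is assumed about the $u_i$, and there is no upper limit on $t$. By the fixed-$p$ central limit theorem, the right-hand side of \eqref{dom} is, in cases (i)--(iii), the exact supremum of the left-hand side over all sample sizes and null distributions.

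\begin{corollary}\label{level}
Let $p\geq24$ and $\alpha\leq0.05$, or let $p\geq p_0$ and $\alpha\leq1-\Psi_{p-1}(p+1)$ (a bound that tends to $1/2$ as $p\to\infty$). Then the Watson test rejects with probability at most $\alpha$, for every $n$ and every null distribution.
\end{corollary}

\begin{proof}
In the first case we need $\Psi_d(d+12)\leq0.95$ for $d\geq23$. This holds for $d=23,24$, where the $0.95$-quantiles are $35.17$ and $36.42$. It passes from $d$ to $d+2$ because $\Psi_d-\Psi_{d+2}=2\psi_{d+2}$ and $\psi_{d+2}$ decreases on $[d,\infty)$. The second case is immediate.
\end{proof}

The next result says when the standard normal limit holds.

\begin{theorem}\label{limit}
Assume the null hypothesis.
\begin{itemize}
\item[(i)] For all $n$ and $p\geq3$, on the event $\{s_2<1\}$,
\[
\sup_x\Big|\Pb\big[\tilde W_n\leq x\sqrt{1-s_2}\ \big|\ u_1,\ldots,u_n\big]-\Phi(x)\Big|\leq\frac{3}{\sqrt{p-1}} .
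\]
\item[(ii)] If $p_n\to\infty$, then $\tilde W_n$ is asymptotically standard normal if and only if $s_{n2}\to0$ in probability.
\end{itemize}
\end{theorem}

Under \eqref{LPVcond}, the Chebyshev and Markov inequalities give $\sum_iu_{ni}^2/(n\E[u_{n1}^2])\to1$ and $\sum_iu_{ni}^4/(n\E[u_{n1}^2])^2\to0$ in probability, so that (ii) contains the theorem of \cite{LPV}. It is strictly stronger: if $u_{n1}$ equals $1$ with probability $n^{-2}$ and $1/n$ otherwise, then the ratio in \eqref{LPVcond} is of order $n^2$, while $s_{n2}=1/n$ with probability tending to one.

We now turn to the proofs. As in Efron's study of the $t$-test \cite{Efr69}, we condition on the weights, so that the $a_i$ in \eqref{rep} are fixed nonnegative numbers with $\sum_ia_i^2=1$. The first step expresses the error of the Gaussian approximation through the bi-Laplacian $\Delta^2$ of $\mathbb R^d$. The role of this operator for sums of uniform vectors is due to Baernstein and Culverhouse \cite{BC02}, and a related remainder formula appears in \cite{JTT25}.

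Let $\Gb$ be standard normal in $\mathbb R^d$, let $\zeta_0:=1$, and let $\zeta_k\geq0$ have a ${\rm Beta}(\nu,k)$ square for $k\geq1$. These variables are independent of each other and of the $\Sb_i$.

\begin{proposition}\label{interp}
Let $\Zb_{\lambda,i}:=\sqrt{\lambda d}\,(\zeta_2a_i\Sb_i+\sum_{j\neq i}a_j\Sb_j)+\sqrt{1-\lambda}\,\Gb$. For every smooth compactly supported $f$,
\[
\E[f(\Gb)]-\E[f(\sqrt d\,\Rb)]=\frac1{2(d+2)}\sum_{i=1}^na_i^4\int_0^1\lambda\,\E[\Delta^2f(\Zb_{\lambda,i})]\,d\lambda .
\]
\end{proposition}

\begin{proof}
With $(x)_j$ the rising factorial, put
\[
m_k(z):=e^{-z}\sum_{j\geq0}\frac{(\nu z)^j}{(\nu+k)_j\,j!},\qquad N(z):=\prod_{j=1}^nm_0(a_j^2z),
\]
and let $N_i$ be the same product with its $i$th factor replaced by $m_2(a_i^2z)$. Take $z=-\|\xib\|^2/2$. The characteristic function of $\sqrt d\,\Sb_1$ at $\xib$ is $e^zm_0(z)$. Since $\E[\zeta_k^{2j}]=(\nu)_j/(\nu+k)_j$, that of $\sqrt d\,\zeta_k\Sb_1$ is $e^zm_k(z)$. Those of $\sqrt d\,\Rb$ and $\Zb_{\lambda,i}$ are therefore $e^zN(z)$ and $e^zN_i(\lambda z)$. Comparing coefficients gives
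\begin{equation}\label{mder}
m_0'=-\frac{z}{\nu+1}m_2,\qquad m_2'=\frac{\nu}{\nu+2}m_3-m_2,
\qquad\text{and so}\qquad N'=-\frac z{\nu+1}\sum_ia_i^4N_i .
\end{equation}
Hence $1-N(z)=\frac{z^2}{\nu+1}\sum_ia_i^4\int_0^1\lambda N_i(\lambda z)\,d\lambda$. After multiplication by $e^z$, this is the claim for $f(\xb)=e^{{\rm i}\xib'\xb}$, for which $\Delta^2f=4z^2f$. Fourier inversion gives the general case.
\end{proof}

Comparison theorems such as those of \cite{BC02,Pin16} use functions with $\Delta^2f\geq0$ everywhere. A smoothed indicator of the complement of a ball does not have this property. We show that it has it on average. Let $t_d:=d+12$ for $d\geq21$ and $t_d:=d+c_0$ for $2\leq d\leq20$, where $c_0\geq12$ is the absolute constant provided by Lemma~\ref{pos} below.

\begin{proposition}\label{sign}
Let $f(\xb)=\chi(\|\xb\|^2)$, where $\chi$ is smooth and nondecreasing and $\chi'$ has compact support in $(t_d,\infty)$. Then
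\[
\E\Big[\Delta^2f\Big(\sqrt d\sum_{i=1}^nc_i\Sb_i+\sigma\Gb\Big)\Big]\geq0
\qquad\text{whenever}\quad\sum_{i=1}^nc_i^2+\sigma^2\leq1 .
\]
\end{proposition}

To prove this, we view $V$ as a function on the manifold $(\mathcal S^{d-1})^n$. The gradient of $V/2$ is
\[
\gb=(\gb_1,\ldots,\gb_n),\qquad \gb_i:=a_i\Pi_i\Rb,\qquad \Pi_i:=\mathbf I_d-\Sb_i\Sb_i' .
\]
A dot will denote differentiation along this vector field, so that $\dot\Sb_i=\gb_i$. Put
\[
T:=\sum_i\|\gb_i\|^2,\qquad \delta:=(d-1)(V-1).
\]
Then $\dot V=2T$ and $0\leq T\leq V$. The function $V-1=\sum_{i\neq j}a_ia_j\Sb_i'\Sb_j$ is an eigenfunction of the Laplacian of the manifold, with eigenvalue $-2(d-1)$. Thus $\gb$ has divergence $-\delta$, and
\begin{equation}\label{ibp}
\E[\dot F]=\E[\delta F]\qquad\text{for every smooth }F .
\end{equation}
We iterate \eqref{ibp} in the way that is customary in Malliavin calculus; see \cite[Section~2.1]{Nua06}. On $\{T>0\}$, define
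\[
\beta:=T/V,\qquad\kappa:=\dot T/T,\qquad b_0:=1,\qquad b_k:=(\delta+k\kappa)b_{k-1}-\dot b_{k-1}.
\]
The following two lemmas are proved in the Appendix.

\begin{lemma}\label{iter}
Let $n\geq8$ and $a_i>0$ for all $i$. If $\phi$ is smooth with compact support in $(1,\infty)$, then $\E[\phi^{(k)}(V)]=\E[\phi(V)\,b_k/(2T)^k]$ for $k=1,2,3$.
\end{lemma}

\begin{lemma}\label{pos}
If the absolute constant $c_0$ is large enough, then, for all $d\geq2$ and at every point where $T>0$ and $dV\geq t_d$,
\[
B:=b_3+2(d-4)\beta b_2+(d-2)(d-4)\beta^2b_1\geq0 .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{sign}]
The function $\Delta^2f$ is bounded and continuous. By the central limit theorem and continuity in the $c_i$, we may assume that $\sigma=0$, $n\geq8$ and all $c_i>0$. Write $c_i=\sqrt\mu\,a_i$ with $\sum_ia_i^2=1$ and $\mu\leq1$. The function $\phi(v):=\mu d\,\chi'(\mu dv)$ is nonnegative and has compact support in $(t_d/d,\infty)$. On functions of $v=\|\xb\|^2$, the Laplacian acts as $4v\partial_v^2+2d\partial_v$. Therefore, at $v=V$,
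\begin{align*}
(\mu d)^2(\Delta^2f)(\sqrt{\mu d}\,\Rb)
&=16v^2\phi'''+16(d+2)v\phi''+4d(d+2)\phi'\\
&=16(v^2\phi)'''+16(d-4)(v\phi)''+4(d-2)(d-4)\phi' .
\end{align*}
By Lemma~\ref{iter}, the expectation of this quantity is $2\E[\phi(V)V^2T^{-3}B]$, which is nonnegative by Lemma~\ref{pos}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)--(ii)]
In both cases $t\geq t_d$. Let $\chi$ increase smoothly from $-1$ to $0$, with $\chi'$ compactly supported in $(t,t+\eps)$, and let $f(\xb)=\chi(\|\xb\|^2)$. Conditionally on $\zeta_2$, which is at most one, Proposition~\ref{sign} applies to $\Zb_{\lambda,i}$. Proposition~\ref{interp} then yields $\E[\chi(W_n)]\leq\E[\chi(\|\Gb\|^2)]$, and \eqref{dom} follows as $\eps\to0$.
\end{proof}

Theorem~\ref{limit} needs only one application of \eqref{ibp}. The argument is the one used by Meckes \cite{Mec09} for eigenfunctions of the Laplacian.

\begin{proof}[Proof of Theorem~\ref{limit}]
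(i) We may assume that $d\geq9$. The variable $\xi:=\tilde W_n/\sqrt{1-s_2}$ has no atoms, since at least two weights are positive. For smooth $f$, \eqref{ibp} gives
\[
\E[\xi f(\xi)]=\E[T^*f'(\xi)],\qquad T^*:=\frac{d\,T}{(d-1)(1-s_2)} .
\]
By mollification, this extends to the bounded solution of Stein's equation $f'(y)-yf(y)=\mathbb I[y\leq x]-\Phi(x)$, which satisfies $|f'|\leq1$ \cite[Lemma~2.3]{CGS11}. Hence $|\Pb[\xi\leq x]-\Phi(x)|\leq\E|T^*-1|$.

With $\Rb_i:=\Rb-a_i\Sb_i$, we have $T=\sum_ia_i^2\{\|\Rb_i\|^2-(\Sb_i'\Rb_i)^2\}$. The products $\Sb_j'\Sb_l$, $j<l$, are uncorrelated, with mean zero and variance $1/d$. So $\|\Rb_i\|^2$ has mean $1-a_i^2$ and variance at most $2(1-a_i^2)^2/d$. Also $\E[(\Sb_i'\Rb_i)^2]=(1-a_i^2)/d$. Since $\sum_ia_i^2(1-a_i^2)=1-s_2$, we obtain $\E[T^*]=1$ and
\[
\E|T^*-1|\leq\frac d{d-1}\Big(\sqrt{\frac2d}+\frac2d\Big)\leq\frac3{\sqrt d}.
\]

(ii) Sufficiency follows from (i). For necessity, note that $\tilde W_n\leq0$ when $s_{n2}=1$, so that (i) gives
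\[
\Pb[\tilde W_n\leq1]=\E\big[\Phi\big((1-s_{n2})^{-1/2}\big)\big]+o(1),
\]
with $\Phi(\infty)=1$. The integrand is a strictly increasing function of $s_{n2}\in[0,1]$. The right-hand side can therefore tend to $\Phi(1)$ only if $s_{n2}\to0$ in probability.
\end{proof}

It remains to treat the window $d+2\leq t\leq d+12$. Define $\mathcal E(t)$ for $t>0$ by
\begin{equation}\label{defE}
\Pb[W_n>t]-\{1-\Psi_d(t)\}=-s_2\,\frac{t-d-2}{2(d+2)}\,t\psi_d(t)+\mathcal E(t).
\end{equation}
For equal weights, the first term on the right is the correction of \cite{Jup01}. It vanishes at $t=d+2$, so we need the sign of $\mathcal E$, however small the weights are. The next lemma, also proved in the Appendix, provides it.

\begin{lemma}\label{edge}
There are absolute constants $C$ and $d_1$ with the following property. If $d\geq d_1$ and $s_2\leq0.999$, then $\sup_t|\mathcal E(t)|\leq Cs_3$ and, for $1\leq x\leq6$,
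\[
\Big|\mathcal E(d+2x)+\frac{L(x)}{\sqrt{\pi d}}\Big|\leq\frac{Cs_3}d,
\qquad
L(x):=x\Big(q-1-\frac{s_2}2\Big)+\frac{s_2}2+\frac{q^3(1-3s_2+2s_3)-1}3,
\]
where $q:=(1-s_2)^{-1/2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
By (i), we may assume that $t=d+2x$ with $1\leq x\leq6$.

Suppose first that $s_2\leq0.999$. We have $q\geq1+s_2/2$ and $q^3(1-3s_2+2s_2^2)=2q^{-1}-q$. Moreover $q+q^{-1}-2=q(1-\sqrt{1-s_2})^2\geq s_2^2/4$. As $s_3\geq s_2^2$, it follows that
\[
L(x)\geq L(1)=\tfrac23(q+q^{-1}-2)+\tfrac23q^3(s_3-s_2^2)\geq s_3/6 .
\]
By Lemma~\ref{edge}, both terms on the right of \eqref{defE} are nonpositive once $d$ exceeds an absolute constant.

If $s_2=1$, then $W_n=d$ and there is nothing to prove. If $0.999<s_2<1$, Theorem~\ref{limit}(i) gives, for large $d$,
\[
\Pb[W_n>d+2]\leq1-\Phi(44/\sqrt d)+3/\sqrt d\leq\tfrac12-14/\sqrt d .
\]
The same result, applied to equal weights with $n\to\infty$, gives
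\[
1-\Psi_d(d+12)\geq1-\Phi(12/\sqrt{2d})-3/\sqrt d\geq\tfrac12-7/\sqrt d .
\]
Hence \eqref{dom} holds in this case too.

Finally, for observations on $\mathcal S^{p-1}\cap\thetab_0^\perp$ we have $s_2=1/n$ and $s_3=1/n^2$. If $0<t<d+2$, the first term in \eqref{defE} is a positive multiple of $1/n$, while $|\mathcal E(t)|\leq C/n^2$. So \eqref{dom} fails for large $n$.
\end{proof}

\section{Spiked covariance matrices}\label{spike}

Let $\Yb_{n1},\ldots,\Yb_{nn}$ be independent centered multinormal vectors with covariance matrix $\sigma_n^2(\mathbf I_{p_n}+\lambda_n\thetab_0\thetab_0')$, where $\sigma_n,\lambda_n>0$. To test this structure, \cite{LPV} propose to compute the Watson statistic from the directions $\Yb_{ni}/\|\Yb_{ni}\|$, which are rotationally symmetric about $\thetab_0$. Corollary~\ref{level} applies to the resulting chi-square test for every $n$ and every size of the spike. The normal limit, in contrast, depends on that size.

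\begin{corollary}
If $p_n\to\infty$, the statistic $\tilde W_n$ computed from these directions is asymptotically standard normal if and only if $\lambda_n=o(n^2p_n)$.
\end{corollary}

\begin{proof}
We have $u_{ni}^2=1/(1+\Lambda_n\tau_{ni}^2)$, where $\Lambda_n:=(1+\lambda_n)/(p_n-1)$ and the $\tau_{ni}$ are independent Student variables with $p_n-1$ degrees of freedom. Their densities are at most $1/2$, and are bounded below on $[-1,1]$ by a positive absolute constant. Hence $\E[u_{n1}^2]\geq c\min(1,\Lambda_n^{-1/2})$ for some $c>0$. Since $u_{n1}^4\leq u_{n1}^2$, condition \eqref{LPVcond} holds if $\Lambda_n=o(n^2)$.

Conversely, suppose that $\Lambda_n\geq cn^2$ along a subsequence, for some $c>0$, and put $w_{ni}:=\Lambda_nu_{ni}^2/n^2$. With probability bounded away from zero, $\min_i|\tau_{ni}|\leq1/n$, and then $\max_iw_{ni}\geq c/(1+c)$. On the other hand, $\sum_iw_{ni}\leq\sum_i(n\tau_{ni})^{-2}=O_\Pb(1)$. Indeed, $\Pb[\min_i|\tau_{ni}|<\eps/n]\leq\eps$, and the terms with $|\tau_{ni}|\geq\eps/n$ have total expectation at most $1/\eps$. Thus $s_{n2}\geq(\max_iw_{ni}/\sum_iw_{ni})^2$ does not tend to zero in probability, and Theorem~\ref{limit}(ii) applies.
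\end{proof}

\section{An exact computation}\label{exact}

Some lower bound on $p$ is needed in Theorem~\ref{main}(iii). Take $p=4$, $n=3$ and equal weights. Then $\sqrt{W_3}$ is the length of a three-step random flight in $\mathbb R^3$, whose density on $[1,3]$ is $x(3-x)/4$. Therefore
\[
\Pb[W_3>5]=\frac{5\sqrt5-9}{12}=0.181\ldots>0.171\ldots=1-\Psi_3(5),
\]
so that $p_0\geq5$. We have not evaluated $c_0$ or $p_0$, and the value of $p_0$ that our proof would give is large. The smallest admissible $p_0$ remains open, as does finite-sample validity at the $5\%$ level in dimensions below those of Corollary~\ref{level}.

\appendix
\section*{Appendix: proofs of Lemmas~\ref{iter}, \ref{pos} and~\ref{edge}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The first two lemmas rest on formulas for three derivatives of $T$, which we derive first. Fix a point with $T>0$ and $r:=\sqrt V\geq1$, and note that $T=r^2\beta$.

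Let $\rho_{ij}:=\Sb_i'\Sb_j$ and $\mathbf A:=\sum_ja_j^2\Sb_j\Sb_j'$. Since $\Rb'\mathbf A\Rb/V=1-\beta$, we have ${\rm tr}\,\mathbf A^2\geq(1-\beta)^2$. Thus, for each $i$,
\begin{equation}\label{angle}
a_i^2\sum_ja_j^2(1-\rho_{ij}^2)\leq\frac12\sum_{j,l}a_j^2a_l^2(1-\rho_{jl}^2)=\frac{1-{\rm tr}\,\mathbf A^2}2\leq\beta .
\end{equation}
For a tangent vector $\kb=(\kb_1,\ldots,\kb_n)$, that is, one with $\kb_j\perp\Sb_j$ for all $j$, put $J\kb:=\sum_ja_j\kb_j$. The Cauchy--Schwarz inequality and \eqref{angle} give
\begin{equation}\label{Jbound}
\|J\kb\|\leq\|\kb\|,\qquad |a_i\Sb_i'J\kb|\leq\sqrt\beta\,\|\kb\| .
\end{equation}
Let $\ell_i:=a_i\Sb_i'\Rb\in[-r,r]$, and define a symmetric operator $H$ on the tangent space by $(H\kb)_i:=a_i\Pi_iJ\kb-\ell_i\kb_i$. As $\langle\kb,H\kb\rangle=\|J\kb\|^2-\sum_i\ell_i\|\kb_i\|^2$, its spectrum lies in $[-r,1+r]\subset[-r,2r]$. Put
\[
\hb:=H\gb,\qquad T_i:=\|\gb_i\|^2,\qquad\mu_i:=a_i\Sb_i'J\gb,\qquad e_i:=a_i\gb_i'J\gb,\qquad\wb:=\sum_ia_iT_i\Sb_i .
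\]
We have $\dot\Rb=J\gb$, $\gb_i=a_i\Rb-\ell_i\Sb_i$ and $\hb_i=a_iJ\gb-\mu_i\Sb_i-\ell_i\gb_i$. Differentiation gives, in turn,
\begin{gather*}
\dot\ell_i=T_i+\mu_i,\qquad\dot\gb_i=\hb_i-T_i\Sb_i,\qquad\ddot\Rb=J\hb-\wb,\qquad\dot T_i=2\gb_i'\hb_i=2(e_i-\ell_iT_i),\\
\dot\mu_i=e_i+a_i\Sb_i'(J\hb-\wb),\qquad\Pi_i\dot\hb_i=(H\hb)_i-a_i\Pi_i\wb-(T_i+2\mu_i)\gb_i .
\end{gather*}
Using $\wb'J\gb=\sum_iT_i\mu_i$, we deduce that
\[
\dot T=2\langle\gb,\hb\rangle,\qquad\ddot T=4\|\hb\|^2-T\eps_2,\qquad\dddot T=8\langle\hb,H\hb\rangle+T\eps_3,
\]
where
\begin{align*}
\tfrac12T\eps_2&=\sum_iT_i(T_i+3\mu_i),\\
\tfrac12T\eps_3&=-7\wb'J\hb-14\sum_i\mu_i\gb_i'\hb_i-11\sum_iT_ie_i+8\sum_i\ell_iT_i^2+3\|\wb\|^2 .
\end{align*}
From \eqref{Jbound} and $\|\hb\|\leq2r\sqrt T$ we get
\[
|\mu_i|\leq r\beta,\qquad|e_i|\leq T,\qquad\|\wb\|\leq T,\qquad|\wb'J\hb|\leq2T^2,\qquad\Big|\sum_i\mu_i\gb_i'\hb_i\Big|\leq2T^2 .
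\]
With $\bar T:=\sum_iT_i^2/T\in[0,T]$, it follows that
\begin{equation}\label{epsb}
\eps_2\geq2\bar T-6r\beta,\qquad\eps_3\geq-106r^2\beta-16r\bar T,\qquad|\eps_2|\leq8r^2\beta,\qquad|\eps_3|\leq128r^3\beta .
\end{equation}

Consider now the spectral measure of $2H$ associated with the unit vector $\gb/\sqrt T$. It is a probability measure on $[-2r,4r]$ with mean $\kappa$. Write $\kappa=r(x-2)$, with $0\leq x\leq6$, and let $v_2,v_3$ be its second and third central moments. The bounds on the support imply that
\begin{equation}\label{vb}
0\leq v_2\leq r^2x(6-x),\qquad-rxv_2\leq v_3\leq6rv_2 .
\end{equation}
Since $\dot\kappa=\ddot T/T-\kappa^2$ and $\ddot\kappa=\dddot T/T-3\kappa\ddot T/T+2\kappa^3$, we conclude that
\begin{equation}\label{kder}
\dot\kappa=v_2-\eps_2,\qquad\ddot\kappa=v_3+3\kappa\eps_2+\eps_3 .
\end{equation}
Finally, $\dot\delta=2(d-1)T=2\beta(d-1+\delta)$ and $\ddot\delta=\kappa\dot\delta$. With $\delta_k:=\delta+k\kappa$, the recursion for $b_k$ thus yields
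\begin{equation}\label{bk}
b_1=\delta_1,\qquad b_2=\delta_1\delta_2-\dot\delta-\dot\kappa,\qquad
b_3=\delta_1\delta_2\delta_3-(3\delta+5\kappa)\dot\delta-(4\delta+7\kappa)\dot\kappa+\ddot\kappa .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{iter}]
Constants in this proof may depend on $d$, $\phi$ and the weights. Inequality \eqref{angle} only requires $V>0$. It shows that $T\geq a_1^2\sum_{j=2}^8a_j^2(1-\rho_{1j}^2)$ on $\{V\geq1\}$. The $\rho_{1j}$ are independent, and $\Pb[1-\rho_{1j}^2\leq\eps]=O(\eps^{1/2})$ because $d\geq2$. Hence $\Pb[T\leq\eps,V\geq1]=O(\eps^{7/2})$, and $T^{-3}$ is integrable on $\{V\geq1\}$. By \eqref{epsb}--\eqref{bk}, the functions $\kappa,b_1,b_2,b_3$ are bounded on $\{V\geq1,T>0\}$.

Let $\omega$ be a smooth function equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Apply \eqref{ibp} to $F=\phi(V)b_{k-1}(2T)^{-k}\omega(T/\eps)$, with $k\leq3$. The derivative of the last factor is $\kappa(T/\eps)\omega'(T/\eps)$, which is bounded and vanishes when $T>2\eps$. Letting $\eps\to0$, dominated convergence gives
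\[
\E[\phi'(V)b_{k-1}(2T)^{1-k}]=\E[\phi(V)b_k(2T)^{-k}] .
\]
The lemma follows by applying this identity to $\phi$ and its derivatives.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{pos}]
By \eqref{kder} and \eqref{bk}, $B=B_0+B_1+B_2$, where
\begin{align*}
B_0&:=\delta_1\delta_2\delta_3-(4\delta+7\kappa)v_2+v_3,\\
B_1&:=2\beta\big\{(d-4)(\delta_1\delta_2-v_2)-(d-1+\delta)(3\delta+5\kappa)\big\}+(4\delta+10\kappa)\eps_2+\eps_3,\\
B_2&:=(d-4)\beta\big\{(d-2)\beta\delta_1-4\beta(d-1+\delta)+2\eps_2\big\}.
\end{align*}
Note also that $\delta/r=(d-1)(r-1/r)$ increases with $r$, so that, for $c>0$,
\begin{equation}\label{thr}
dV\geq d+c\quad\Longrightarrow\quad\delta/r\geq c\,(1-1/d)(1+c/d)^{-1/2}.
\end{equation}

\emph{The case $d\geq21$.} For $c=12$, the bound in \eqref{thr} increases with $d$ and exceeds $9$ at $d=21$. We may therefore write $\delta=r(9+y)$ with $y\geq0$, and then
\[
\delta_1=r(7+y+x),\qquad\delta_2=r(5+y+2x),\qquad\delta_3=r(3+y+3x).
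\]
We show that each of $B_0,B_1,B_2$ is nonnegative. Since $4\delta+7\kappa+rx=4\delta_2+2r\leq5\delta_2$, \eqref{vb} gives
\[
B_0\geq r^2\delta_2\{(7+x)(3+3x)-5x(6-x)\}=r^2\delta_2(21-6x+8x^2)>0 .
\]
Next, $4\delta+10\kappa=r(16+4y+10x)\geq16r$. The terms in $\bar T$ coming from \eqref{epsb} thus have a nonnegative sum, and
\[
(4\delta+10\kappa)\eps_2+\eps_3\geq-2r^2\beta(101+12y+30x).
\]
Moreover, $3\delta+5\kappa=r(17+3y+5x)$, $\ d-1+\delta\leq r(d+8+y)$, and
\[
\delta_1\delta_2-v_2\geq r^2(35+12y+y^2+13x+3xy).
\]
Writing $d+8+y=(d-4)+(12+y)$, we obtain
\[
\frac{B_1}{2r^2\beta}\geq(d-4)(18+9y+y^2+8x+3xy)-(305+65y+3y^2+90x+5xy).
\]
As $d-4\geq17$, all coefficients of this polynomial in $(x,y)$ are positive. Finally,
\[
\frac{B_2}{(d-4)\beta^2r}\geq(d-2)(7+y)-4(d+8+y)-12=3d-58+(d-6)y>0 .
\]

\emph{The case $2\leq d\leq20$.} Suppose that $\delta\geq r$. Since $r\geq1\geq\beta$ and $d\leq20$, the bounds \eqref{epsb} and \eqref{vb} show that $|B_0-\delta^3|+|B_1|+|B_2|\leq Kr\delta^2$ for an absolute constant $K\geq1$. Hence $B\geq0$ when $\delta\geq Kr$. By \eqref{thr}, it suffices to choose $c_0$ with $\frac12c_0(1+c_0/2)^{-1/2}\geq K$.
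\end{proof}

\begin{proof}[Proof of Lemma~\ref{edge}]
All constants in this proof are absolute, and $d$ exceeds a sufficiently large absolute constant. For real $\tau$, put $\iota:={\rm i}\tau$, $\omega:=\iota/\sqrt\nu$ and
\[
D(\tau):=e^{-\nu\omega}\Big\{\E[e^{\omega W_n/2}]-(1-\omega)^{-\nu}+\tfrac12s_2\nu\omega^2(1-\omega)^{-\nu-2}\Big\}.
\]
Let $\gamma$ be the ${\rm Gamma}(\nu+2,1)$ density. Then $\int e^{\omega y}\gamma''(y)\,dy=\omega^2(1-\omega)^{-\nu-2}$ and $-\nu\gamma'(t/2)=(t-d-2)t\psi_d(t)/(d+2)$. So $D$ is the Fourier transform of a signed measure of total mass zero that gives mass $\mathcal E(d+2x)$ to $(x/\sqrt\nu,\infty)$. We shall see that $D(\tau)/\tau$ is integrable, whence
\begin{equation}\label{inv}
\mathcal E(d+2x)=\frac1{2\pi}\int_{-\infty}^\infty e^{-\iota x/\sqrt\nu}\,\frac{D(\tau)}{\iota}\,d\tau .
\end{equation}

\emph{Step 1: extracting the factor $s_3$.} In the notation of the proof of Proposition~\ref{interp}, let $\tilde N(z):=N(z)-1+s_2z^2/\{2(\nu+1)\}$. By \eqref{mder},
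\[
\tilde N(z)=-\frac{z^3}{2(\nu+1)}\sum_ia_i^4\int_0^1(1-\lambda^2)N_i'(\lambda z)\,d\lambda
\]
and
\[
N_i'=a_i^2\Big(\frac\nu{\nu+2}N_i^+-N_i\Big)-\frac z{\nu+1}\sum_{j\neq i}a_j^4N_{ij}.
\]
Here $N_i^+$ is the product $N$ with $m_3$ in position $i$, and $N_{ij}$ is the product with $m_2$ in positions $i$ and $j$. Since $s_2^2\leq s_3$, we can write
\begin{equation}\label{mix}
\tilde N(z)=\sum_{k=3}^4z^k\int N_*(\lambda z)\,dM_k ,
\end{equation}
where $M_3,M_4$ are signed measures of total variation at most $s_3$ on the pairs $(\lambda,N_*)$, with $\lambda\in[0,1]$ and $N_*$ one of the $N_i,N_i^+,N_{ij}$. At $z=-\|\xib\|^2/2$, the function $e^zN_*(\lambda z)$ is the characteristic function of
\[
\Zb_*:=\sqrt{\lambda d}\,\sum_j\zeta^{(j)}a_j\Sb_j+\sqrt{1-\lambda}\,\Gb ,
\]
where $\zeta^{(j)}=1$ except for at most two indices, for which the $\zeta^{(j)}$ are independent copies of $\zeta_2$ or $\zeta_3$.

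\emph{Step 2: the range $|\tau|>d^{1/10}$.} Multiplying \eqref{mix} by $e^z$ and using Fourier inversion, we get
\[
\E[f(\sqrt d\,\Rb)]-\E[f(\Gb)]+\frac{s_2}{8(\nu+1)}\E[\Delta^2f(\Gb)]=\sum_{k=3}^42^{-k}\int\E[\Delta^kf(\Zb_*)]\,dM_k .
\]
By truncation, this holds for $f(\xb)=e^{\omega\|\xb\|^2/2}$, for which the left-hand side is $e^{\nu\omega}D(\tau)$. For $k\leq4$ and $|\tau|\geq1$, the ratio $\Delta^kf/f$ is a polynomial in $\|\xb\|^2$ of degree $k$ with coefficients $O(d^4\tau^8)$. Therefore
\begin{equation}\label{Dlarge}
|D(\tau)|\leq Cs_3d^4\tau^8\,\sup_{\Zb_*}\max_{0\leq k\leq4}\big|\E[\|\Zb_*\|^{2k}f(\Zb_*)]\big| .
\end{equation}

Since $\max_ja_j^2\leq\sqrt{0.999}$, the indices can be split into two groups, on each of which $\sum a_j^2\geq10^{-4}$. Split the variance of the Gaussian term in the same proportions. Then $\Zb_*=\Zb_1+\Zb_2$, with independent spherically symmetric summands. Let $\xi_l:=\|\Zb_l\|/\sqrt d$. We claim that each moment of $\xi_l$ of fixed order, positive or negative, is uniformly bounded for large $d$.

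The Taylor coefficients of $e^zm_k(z)$ are positive and at most those of $e^z$, so $\E\|\Zb_l\|^{2j}\leq\E\|\Gb\|^{2j}$ for all integers $j\geq1$. This settles the positive moments. For the negative ones, let $\mathcal L(y):=\E[e^{-yV}]$ for $y\geq0$. From \eqref{ibp} with $F=e^{-yV}$ and $T\leq V$, we get $-(d-1+2y)\mathcal L'\geq(d-1)\mathcal L$, whence
\[
\mathcal L(y)\leq\{1+2y/(d-1)\}^{-(d-1)/2}.
\]
This holds for all weights, and by the central limit theorem also when part of the unit variance of $\Rb$ is carried by a spherical Gaussian term. Integrating against $y^{j-1}$ bounds the negative moments of $V$ by those of $\chi^2_{d-1}/(d-1)$. Given the $\zeta^{(j)}$, the variable $\xi_l^2$ is such a $V$ multiplied by a factor of at least $10^{-4}\min_j(\zeta^{(j)})^2$. The negative moments of $\zeta_2$ and $\zeta_3$ are bounded for large $d$, and the claim follows.

Now $\|\Zb_*\|^2=d(\xi_1^2+\xi_2^2)+2\sqrt d\,\xi_1\xi_2U$, where $U$ is independent of $(\xi_1,\xi_2)$ and has density proportional to $(1-y^2/d)_+^{(d-3)/2}$. For $k\leq4$, the $98$th derivative of $y^k$ times this density is bounded by $C(1+|y|)^Ce^{-y^2/4}$. Integration by parts gives $|\E[U^ke^{{\rm i}vU}]|\leq C|v|^{-98}$. We use this conditionally on $(\xi_1,\xi_2)$, with $v=\sqrt2\,\tau\xi_1\xi_2$. The expectations in \eqref{Dlarge} are then bounded by
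\[
Cd^4|\tau|^{-98}\,\E[(1+\xi_1+\xi_2)^8(\xi_1\xi_2)^{-98}]=O(d^4|\tau|^{-98}).
\]
Consequently $|D(\tau)|\leq Cs_3d^8|\tau|^{-90}$, and
\begin{equation}\label{tail}
\int_{|\tau|>d^{1/10}}|D(\tau)/\tau|\,d\tau=O(s_3/d).
\end{equation}

\emph{Step 3: the range $|\tau|\leq d^{1/10}$.} Let $Q:=\|\Gb\|^2/2$, a ${\rm Gamma}(\nu,1)$ variable. For $0<z<1/4$,
\[
\E[e^{zW_n/2}]=\E[e^{\sqrt{zd}\,\Gb'\Rb}]=\E[e^{zQ}N(zQ)]=(1-z)^{-\nu}\,\E\big[N\big(zQ/(1-z)\big)\big].
\]
As $|N(z)|\leq e^{2|z|}$, the two extreme members are analytic, hence equal, on $|z|<1/4$. Using $\E[Q^2]=\nu(\nu+1)$, we obtain
\begin{equation}\label{Dsmall}
D(\tau)=e^{-\nu\omega}(1-\omega)^{-\nu}\,\E\big[\tilde N(\sqrt{\nu+1}\,v)\big],\qquad v:=\frac{\omega Q}{(1-\omega)\sqrt{\nu+1}} .
\end{equation}

We estimate $\tilde N$ through its Hadamard factors, a device used for Khinchin inequalities in \cite{New75}. The product formula for Bessel functions \cite[Section~15.41]{Bes44} reads $e^zm_k(z)=\prod_l(1+\gamma_{kl}z)$, with $\gamma_{kl}=4\nu/j_{\nu+k-1,l}^2$. The positive zeros $j_{\alpha,l}$ of $J_\alpha$ exceed $\alpha$ \cite[Section~15.3]{Bes44}, so $0<\gamma_{kl}\leq C/\nu$. Comparing coefficients gives
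\[
\sum_l\gamma_{kl}=\frac\nu{\nu+k},\qquad\sum_l\gamma_{kl}^2=\frac{\nu^2}{(\nu+k)^2(\nu+k+1)},\qquad\sum_l\gamma_{0l}^3=\frac2{(\nu+1)(\nu+2)} .
\]
This has two consequences. First, the inequality $|(1+z)e^{-z}|\leq e^{|z|^2/2}$, the bound $|m_k(z)|\leq e^{2|z|}$ and \eqref{mix} imply that, for all complex $z$,
\begin{equation}\label{global}
|\tilde N(z)|\leq s_3(|z|^3+|z|^4)\exp\big(\min\{2|z|,(3|z|+|z|^2)/\nu\}\big).
\end{equation}
Second, for $|v|=O(d^{1/10})$,
\begin{equation}\label{local}
\log N(\sqrt{\nu+1}\,v)=-\frac{s_2v^2}2+\frac{2s_3v^3}{3\sqrt\nu}+O\Big(\frac{s_3(|v|^3+|v|^4)}\nu\Big).
\end{equation}

Let $\eta:=(Q-\nu)/\sqrt\nu$ and $A:=\{|\eta|\leq d^{1/5}\}$, so that $\Pb[A^c]\leq2\exp(-cd^{2/5})$. At $z=\omega Q/(1-\omega)$, the exponential in \eqref{global} is at most $\exp(5d^{1/5})$ if $Q\leq2\nu$, and at most $e^{2|\omega|Q}$ otherwise. Since $|\omega|\to0$ uniformly, $\E[Q^4e^{2|\omega|Q}\,\mathbb I[Q>2\nu]]=O(e^{-cd})$. So $A^c$ contributes $O(s_3|\tau|/d)$ to the expectation in \eqref{Dsmall}.

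On $A$,
\[
v=\frac{\iota(1+\eta/\sqrt\nu)}{(1-\iota/\sqrt\nu)\sqrt{1+1/\nu}}=\iota+\frac{\iota^2+\iota\eta}{\sqrt\nu}+O\Big(\frac{|\tau|(1+|\tau|+|\eta|)^2}\nu\Big),
\]
and the square of any point of the segment $[\iota,v]$ is $-\tau^2+O(d^{-1/10})$. Put
\[
K_0(v):=e^{-s_2v^2/2}-1+\tfrac12s_2v^2,\qquad K_1(v):=\tfrac23s_3v^3e^{-s_2v^2/2}.
\]
Because $s_2^2\leq s_3$, these functions and their first two derivatives are $O(s_3(1+|\tau|)^5e^{s_2\tau^2/2})$ on that segment. Exponentiating \eqref{local} gives, on $A$,
\[
\tilde N(\sqrt{\nu+1}\,v)=K_0(v)+\nu^{-1/2}K_1(v)+O\big(s_3|\tau|(1+|\tau|)^Ce^{s_2\tau^2/2}/d\big).
\]
We expand $K_0$ and $K_1$ about $\iota$ and take expectations. The moments of $\eta$ are bounded, and $\E[\eta\,\mathbb I[A]]=-\E[\eta\,\mathbb I[A^c]]=O(1/d)$. Hence
\[
\E\big[\tilde N(\sqrt{\nu+1}\,v)\big]=K_0(\iota)+\frac{\iota^2K_0'(\iota)+K_1(\iota)}{\sqrt\nu}+O\Big(\frac{s_3|\tau|(1+|\tau|)^Ce^{s_2\tau^2/2}}d\Big).
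\]
Also $e^{-\nu\omega}(1-\omega)^{-\nu}=e^{-\tau^2/2}\{1+\iota^3/(3\sqrt\nu)+O((\tau^4+\tau^6)/d)\}$. For $|x|\leq6$, the integrand in \eqref{inv} therefore equals
\begin{equation}\label{integrand}
e^{-\tau^2/2}\Big\{\frac{K_0(\iota)}\iota-\frac{P_x(\tau)}{\sqrt\nu}\Big\}+O\Big(\frac{s_3(1+|\tau|)^Ce^{-\tau^2/2000}}d\Big),
\end{equation}
where
\[
P_x(\tau):=\Big(x+\frac{\tau^2}3\Big)\Big(e^{s_2\tau^2/2}-1-\frac{s_2\tau^2}2\Big)-s_2\tau^2\big(e^{s_2\tau^2/2}-1\big)+\frac23s_3\tau^2e^{s_2\tau^2/2}.
\]

\emph{Step 4: conclusion.} The whole of \eqref{integrand} is $O(s_3(1+|\tau|)^Ce^{-\tau^2/2000})$. Together with \eqref{tail}, this shows that $\int|D(\tau)/\tau|\,d\tau\leq Cs_3$, which justifies \eqref{inv} and proves the first assertion.

For the second, the explicit terms in \eqref{integrand} may be integrated over the whole line at a cost of $O(s_3/d)$. The term $K_0(\iota)/\iota$ is odd in $\tau$ and contributes nothing. With $Z$ standard normal, we get
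\[
\mathcal E(d+2x)=-\frac{\E[P_x(Z)]}{\sqrt{2\pi\nu}}+O(s_3/d).
\]
Since $\E[e^{s_2Z^2/2}]=q$ and $\E[Z^2e^{s_2Z^2/2}]=q^3$,
\[
\E[P_x(Z)]=x\Big(q-1-\frac{s_2}2\Big)+\frac13\Big(q^3-1-\frac{3s_2}2\Big)-s_2(q^3-1)+\frac23s_3q^3=L(x).\qedhere
\]
\end{proof}

\end{document}
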